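\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newcommand{\real}{\mathbb{R}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\ms}{\mathrm{m}}
\newcommand{\aug}{\mathrm{aug}}

\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{A Short Proof of Stabilization from\\ Noisy-Input Noisy-Output Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

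\begin{document}
\maketitle

\begin{abstract}
Li, Bisoffi, De Persis and Monshizadeh gave a linear matrix inequality, built from input-output data whose noise obeys a known energy bound, whose solutions yield stabilizing output-feedback controllers. We prove their theorem with one matrix identity and a count of dimensions. The only assumption on the strictly proper discrete-time plant is that its order does not exceed the number of outputs times the number of past samples stored by the controller. The argument also covers their design for an augmented plant, once a misprinted sign is corrected. An example shows that the correction is needed.
\end{abstract}

\noindent\textit{Key words:} data-based control, output feedback, measurement noise, linear matrix inequality

\section{Introduction}

A controller computed from measurements needs a guarantee that it works on the plant that produced them. Such a guarantee is harder to obtain when the state is not measured and both recorded signals are noisy. For this situation, Li, Bisoffi, De Persis and Monshizadeh \cite{Li} proposed a controller that stores the last $\ell$ inputs and outputs and multiplies them by a gain obtained from a linear matrix inequality (LMI).

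For a plant with order $n$, $p$ outputs and observability index $\ell$, and for noise within a known energy bound, they proved that every solution of the LMI stabilizes the plant \cite[Thm.~1]{Li}. Feasibility forces $p\ell=n$, so for $p\ell>n$ they first connect an artificial system in parallel with the plant \cite[Thm.~2]{Li}.\footnote{All references to the content and numbering of \cite{Li} are to the arXiv version of February 2024. We have not compared it with the text of the journal version.} Our purpose is a simpler proof of these two theorems.

\medskip\noindent\textit{Related works:}\\
The proof in \cite{Li} passes through an auxiliary system whose state consists of past inputs and outputs, as in \cite{formulas}. It has four stages.
\begin{enumerate}
\item[(i)] A left inverse of the observability matrix gives an autoregressive model of the plant, and hence the auxiliary system.
\item[(ii)] The models that fit the data are described by a quadratic matrix inequality, using an elimination result from \cite{errors}.
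\item[(iii)] Petersen's lemma \cite{Petersen,viaPetersen} links the LMI to a Lyapunov inequality for these models.
\item[(iv)] A comparison of solutions and a reconstruction of the state carry stability from the auxiliary system back to the plant.
\end{enumerate}
The augmented plant needs a fifth stage, in which its observability is deduced from the data.

Related designs start from an autoregressive model and perform stage~(iii) with a version of the matrix S-lemma \cite{Slemma}; see \cite{behavioral,Kristovic} for process noise and \cite{Bosso} for continuous time. The closest is by Kaminaga and Sasahara \cite{Kaminaga}, who allow a wider class of measurement errors and impose no signal-to-noise condition in advance. The recent regulation design \cite{regulation} retains stages~(i) and~(iv). Stabilization alone requires only the easy implications in~(ii) and~(iii), so the known proofs can be shortened by omitting the converses. Even then, one has to build a model, prove that it is stabilized, and return to the plant.

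\medskip\noindent\textit{Contribution and proposed approach:}\\
We argue directly on the eigenvalues of the actual closed loop. If $n\le p\ell$, an unstable eigenvalue produces a linear relation satisfied by all noise-free data, simply because a certain matrix has no more columns than rows. The LMI says that the measured data violate this relation by more than the noise can explain. No observability matrix, autoregressive model, auxiliary system or set of consistent models is constructed, and no stability property is transferred between systems. The fifth stage also disappears, since the augmented plant has order $p\ell$ by definition.

The controller, the LMI and the augmentation, including its treatment of the input noise, are those of \cite{Li}. The observation that a relation satisfied by clean data sees only the noise is used there too, for a rank statement \cite[Lemma~9]{Li}. Excluding eigenvalues through left null vectors is the idea of the Hautus test \cite{Hautus} and of its data-based versions \cite{informativity,Eising}. Describing finite trajectories by an initial state and inputs is standard \cite{Willems}. Our evaluation of the LMI at a complex number follows the easy direction of the Kalman--Yakubovich--Popov lemma \cite{Rantzer}. The contribution is the combination of these ideas into a direct proof, which we have not seen elsewhere.

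The LMI printed for \cite[Thm.~2]{Li} differs in one sign from the LMI derived for it. We prove that theorem with the derived sign, and show that it fails in general with the printed one.

\medskip\noindent\textit{Outline:}\\
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:problem} describes the data and the design. Section~\ref{sec:results} proves the two theorems, with one short computation placed in Appendix~\ref{app:lemma}. Section~\ref{sec:example} contains the example on the sign.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $(a,b)$ for the column obtained by placing $a$ above $b$, $M^*$ for the conjugate transpose of $M$, and $\otimes$ for the Kronecker product. The symbols $\succ$ and $\succeq$ refer to the usual order on Hermitian matrices, which include the real symmetric ones. Recall that the origin of a discrete-time linear system is globally asymptotically stable exactly when all eigenvalues of its state matrix have modulus less than one.

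\subsection{Windows and the shift register}

Fix an integer $\ell\ge1$ and a system
\begin{equation}\label{plant}
x^+=Ax+Bu,\qquad y=Cx,
\end{equation}
with $x\in\real^n$, $u\in\real^m$, $y\in\real^p$. Put $N:=(p+m)\ell$. For $k\ge\ell$, define
\begin{align*}
\xi(k)&:=\big(y(k-\ell),\dots,y(k-1),u(k-\ell),\dots,u(k-1)\big),\\
z(k)&:=\big(x(k-\ell),u(k-\ell),\dots,u(k-1)\big).
\end{align*}
We call $(y(k),\xi(k))$ the \emph{window} of the signals $u,y$ at time $k$. By \eqref{plant}, the states $x(k-\ell),\dots,x(k)$ are linear functions of $z(k)$, with coefficients independent of $k$. Hence there is a matrix $H\in\real^{(p+N)\times(n+m\ell)}$ such that every real or complex solution of \eqref{plant} satisfies
\begin{equation}\label{window}
\big(y(k),\xi(k)\big)=Hz(k)\qquad\forall k\ge\ell.
\end{equation}
We will not need the entries of $H$.

Let $J\in\real^{\ell\times\ell}$ have ones on the superdiagonal and zeros elsewhere, let $e_\ell$ be the last column of $I_\ell$, and set
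\[
\bF:=\bmat{J\otimes I_p&0\\0&J\otimes I_m},\qquad
\bL:=\bmat{e_\ell\otimes I_p\\0_{m\ell\times p}},\qquad
\bB:=\bmat{0_{p\ell\times m}\\e_\ell\otimes I_m}.
\]
Each step of the register $\chi^+=\bF\chi+\bL y+\bB u$ discards the oldest stored output and input and appends the current ones. Thus, whatever $\chi(0)$ is,
\begin{equation}\label{register}
\chi(k)=\xi(k)\qquad\forall k\ge\ell.
\end{equation}

\section{Problem formulation}\label{sec:problem}

The plant is \eqref{plant}, with $A$, $B$, $C$ unknown. We ask only for a bound on its order.

\begin{assumption}\label{ass:order}
$n\le p\ell$.
\end{assumption}

An experiment of length $T\ge\ell$ records $u^\ms(k)=u(k)+d^u(k)$ and $y^\ms(k)=y(k)+d^y(k)$ for $k=0,\dots,T$. Here $u,y$ belong to a solution of \eqref{plant}, and $d^u,d^y$ are unknown noise signals. Let $W$ be the matrix whose columns are the windows of $u^\ms,y^\ms$ at times $\ell,\dots,T$. Let $\Delta$ be formed in the same way from $d^u,d^y$. By \eqref{window},
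\begin{equation}\label{data}
W-\Delta=H\bmat{z(\ell)&\cdots&z(T)}.
\end{equation}

\begin{assumption}\label{ass:noise}
$\Delta\Delta^\top\preceq\Theta$ for a known symmetric matrix $\Theta$.
\end{assumption}

Define $\sA\in\real^{N\times N}$, $\sB\in\real^{p\times N}$ and $\sC\in\real^{p\times p}$ by
\begin{equation}\label{blocks}
\bmat{\sC&-\sB\\-\sB^\top&\sA}:=WW^\top-\Theta.
\end{equation}
In the notation of \cite{Li}, $W=\smat{\bL^\top\Psi_1\\ \Psi_0}$ and $\Delta=\Delta_{10}$, so these are the matrices in \cite[Eq.~(29)]{Li}. The design \cite[Eq.~(33)]{Li} looks for $\bY\in\real^{m\times N}$ and a symmetric $P\in\real^{N\times N}$ such that
\begin{equation}\label{LMI}
P\succ0,\qquad
M:=\bmat{
-P-\bL\sC\bL^\top&\bF P+\bB\bY&\bL\sB\\
(\bF P+\bB\bY)^\top&-P&-P\\
\sB^\top\bL^\top&-P&-\sA}\prec0.
\end{equation}
A solution gives $\bK:=\bY P^{-1}$, $\bG:=\bF+\bB\bK$ and the controller
\begin{equation}\label{controller}
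\chi^+=\bG\chi+\bL y,\qquad u=\bK\chi,
\end{equation}
which is the shift register under the feedback $u=\bK\chi$.

\begin{problem}\label{prob}
Under Assumptions~\ref{ass:order}--\ref{ass:noise}, show that \eqref{controller} stabilizes \eqref{plant} for every solution of \eqref{LMI}.
\end{problem}

\section{Results}\label{sec:results}

\subsection{Stabilization of the plant}

For $\lambda\in\mathbb{C}$, consider the $N\times(p+N)$ matrix
\[
R(\lambda):=\bmat{\bL&\bG-\lambda I}.
\]
The LMI enters the proof only through the following lemma.

\begin{lemma}\label{lemma}
If \eqref{LMI} holds and $|\lambda|\ge1$, then $R(\lambda)(WW^\top-\Theta)R(\lambda)^*\succ0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lemma}.
\end{proof}

We can now solve Problem~\ref{prob}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:order}--\ref{ass:noise} hold and let $(\bY,P)$ solve \eqref{LMI}. Then the origin of the closed loop \eqref{plant}, \eqref{controller} is globally asymptotically stable. Along each of its solutions, $\chi(k)=\xi(k)$ for all $k\ge\ell$.
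\end{theorem}

\begin{proof}
The last claim is \eqref{register}. Suppose that the closed loop has an eigenvalue $\lambda$ with $|\lambda|\ge1$ and eigenvector $(x_0,\chi_0)\ne0$. Along the complex solution $(x(k),\chi(k))=\lambda^k(x_0,\chi_0)$, let $\zeta:=z(\ell)$. By \eqref{window} and \eqref{register}, $H\zeta=(y(\ell),\chi(\ell))$, so
\[
R(\lambda)H\zeta=\bL y(\ell)+\bG\chi(\ell)-\lambda\chi(\ell)=\chi(\ell+1)-\lambda\chi(\ell)=0.
\]
Moreover $\zeta\neq0$, because $x_0$ is the first block of $\zeta$ and $\lambda^\ell\chi_0$ is the last block of $H\zeta$.

The matrix $R(\lambda)H$ thus has linearly dependent columns. It has $N$ rows and only $n+m\ell\le N$ columns, so its rows are dependent as well. Take $v\ne0$ with $v^*R(\lambda)H=0$ and put $r:=v^*R(\lambda)$. Then $rW=r\Delta$ by \eqref{data}, and Assumption~\ref{ass:noise} gives
\[
v^*R(\lambda)(WW^\top-\Theta)R(\lambda)^*v=r(\Delta\Delta^\top-\Theta)r^*\le0.
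\]
This contradicts Lemma~\ref{lemma}.
\end{proof}

\subsection{Interpretation of the assumptions}

Theorem~\ref{thm:main} contains \cite[Thm.~1]{Li}. There, $\ell$ is the observability index, so the $\ell$-step observability matrix has rank $n$. Since that matrix has $p\ell$ rows, Assumption~\ref{ass:order} holds. Assumption~\ref{ass:noise} is the standing noise bound of \cite{Li}. The remaining hypothesis in \cite{Li} is $\sA\succ0$, which the last diagonal block of \eqref{LMI} already imposes.

We do not claim to reach further plants. By the argument for \cite[Lemma~9]{Li}, the hypotheses of Theorem~\ref{thm:main} force $n=p\ell$ and observability; our proof just has no use for these facts. Assumption~\ref{ass:order} cannot be dropped, since appending a decoupled unstable state to the plant leaves the data unchanged.

\begin{remark}\label{rem:robust}
The common Lyapunov inequality that \cite{Li} obtains on the way is also easy to recover. The models considered there are the matrices $Z\in\real^{p\times N}$ such that $[I\ \ {-Z}]\,W=[I\ \ {-Z}]\,D$ for some $D$ with $DD^\top\preceq\Theta$. For $X=\bG+\bL Z$, inequality \eqref{identity} in Appendix~\ref{app:lemma} reads
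\[
XPX^\top-P\prec\bL\,[I\ \ {-Z}]\,(DD^\top-\Theta)\,[I\ \ {-Z}]^\top\bL^\top\preceq0.
\]
The converse, that such a common inequality makes \eqref{LMI} feasible when $\sA\succ0$, is shown in \cite[Lemma~6]{Li}. It is not part of either theorem, and we neither use nor reprove it.
\end{remark}

\subsection{Extension to the case $p\ell>n$}\label{sec:aug}

Following \cite{Li}, choose any system $(A_a,B_a,C_a)$ of order $p\ell-n$ with $m$ inputs and $p$ outputs. Simulate it with the recorded input, from any initial state, and add its output to the recorded output:
\[
(x_a^\ms)^+=A_ax_a^\ms+B_au^\ms,\qquad y^\ms_\aug:=y^\ms+C_ax_a^\ms.
\]
Define
\[
d^y_\aug(k):=d^y(k)+\sum_{j=0}^{k-1}C_aA_a^{k-1-j}B_ad^u(j).
\]
Let $W_\aug$ and $\Delta_\aug$ collect, for times $\ell,\dots,T$, the windows of $u^\ms,y^\ms_\aug$ and of $d^u,d^y_\aug$, respectively.

\begin{theorem}\label{thm:aug}
Suppose that $\Delta_\aug\Delta_\aug^\top\preceq\Theta_\aug$. Let $(\bY,P)$ solve \eqref{LMI} with the blocks $\sA_\aug,\sB_\aug,\sC_\aug$ that \eqref{blocks} gives for $W_\aug$ and $\Theta_\aug$. Put $\bK=\bY P^{-1}$ and $\bG=\bF+\bB\bK$. Then the origin is globally asymptotically stable for the plant \eqref{plant} under the controller
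\begin{equation}\label{controller_aug}
\bmat{x_a^+\\ \chi^+}=\bmat{A_a&B_a\bK\\ \bL C_a&\bG}\bmat{x_a\\ \chi}+\bmat{0\\ \bL}y,\qquad u=\bK\chi.
\end{equation}
\end{theorem}

\begin{proof}
Consider the system of order $p\ell$
\begin{equation}\label{plant_aug}
x^+=Ax+Bu,\qquad x_a^+=A_ax_a+B_au,\qquad y_\aug=Cx+C_ax_a.
\end{equation}
Run it with the initial state $x(0)$ and true input $u$ of the experiment, and with $x_a(0)=x_a^\ms(0)$. The difference $\varepsilon:=x_a^\ms-x_a$ satisfies $\varepsilon^+=A_a\varepsilon+B_ad^u$ and $\varepsilon(0)=0$. Therefore
\[
y^\ms_\aug=y_\aug+d^y+C_a\varepsilon=y_\aug+d^y_\aug.
\]
So $u^\ms,y^\ms_\aug$ are data from \eqref{plant_aug} with noise $d^u,d^y_\aug$, and Theorem~\ref{thm:main} applies to \eqref{plant_aug}. Its closed loop with $\chi^+=\bG\chi+\bL y_\aug$, $u=\bK\chi$ is exactly \eqref{plant}, \eqref{controller_aug}.
\end{proof}

\begin{remark}\label{rem:sign}
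Theorem~\ref{thm:aug} is \cite[Thm.~2]{Li} with a misprint corrected. The LMI displayed in \cite[Lemma~12]{Li} has first block $-P+\bL\sC_\aug\bL^\top$. The proof of that lemma, however, substitutes the augmented matrices into \eqref{LMI}, which gives $-P-\bL\sC_\aug\bL^\top$. If $\sC_\aug\succeq0$, the printed LMI implies the corrected one, so Theorem~\ref{thm:aug} covers the printed statement too. Without this condition the printed statement can fail, as we show next.
\end{remark}

\section{Numerical example}\label{sec:example}

Take $n=m=\ell=1$, $p=2$ and
\[
A=2,\quad B=1,\quad C=\smat{1\\0},\qquad A_a=0,\quad B_a=1,\quad C_a=\smat{0\\1}.
\]
The plant has observability index one, and $p\ell>n$. Start both systems at zero and apply the input $1,0,0,0$ without noise. Then $T=3$ and
\[
W_\aug=\bmat{W_1\\W_0},\qquad
W_1=\bmat{1&2&4\\1&0&0},\qquad
W_0=\bmat{0&1&2\\0&1&0\\1&0&0}.
\]
The bound $\Theta_\aug=\operatorname{diag}(66I_2,0_{3\times3})$ is valid because $\Delta_\aug=0$. Since $W_0$ is invertible,
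\[
\sA_\aug=W_0W_0^\top\succ0,\qquad
\sB_\aug\sA_\aug^{-1}\sB_\aug^\top=W_1W_1^\top,\qquad
\sC_\aug=W_1W_1^\top-66I_2.
\]
In particular, the data hypothesis $\sA_\aug\succ0$ of \cite[Thm.~2]{Li} holds.

Choose $\bY=0$ and $P=\frac12\sA_\aug$, and note that $\bF=0$. In the LMI with the printed sign, the lower right block $-\smat{P&P\\P&2P}$ is negative definite. Its Schur complement is
\[
-P+\bL\big(\sC_\aug+2\sB_\aug\sA_\aug^{-1}\sB_\aug^\top\big)\bL^\top
=-P+3\bL\big(W_1W_1^\top-22I_2\big)\bL^\top\prec0,
\]
because $W_1W_1^\top$ has trace $22$. The printed LMI therefore admits $\bK=0$, which leaves the unstable dynamics $x^+=2x$ in place.

\section{Conclusion}

Under the noise bound, and with one sign corrected, both stabilization theorems of \cite{Li} follow from a single congruence of the LMI and a comparison of the numbers of rows and columns of one matrix. From this viewpoint, the augmentation serves to make the LMI potentially feasible. The proof that a solution stabilizes uses only the bound $p\ell$ on the order.

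\appendix

\section{Proof of Lemma~\ref{lemma}}\label{app:lemma}

Since $\bF P+\bB\bY=\bG P$, we have $M=M_1-M_2$ with
\[
M_1:=\bmat{-P&\bG P&0\\P\bG^\top&-P&-P\\0&-P&0},\qquad
M_2:=\bmat{\bL\sC\bL^\top&0&-\bL\sB\\0&0&0\\-\sB^\top\bL^\top&0&\sA}.
\]
For $X\in\mathbb{C}^{N\times N}$, let $E:=\bmat{I&X&\bG-X}$. Then $EM_1=\bmat{XP\bG^\top-P&0&-XP}$, and so $EM_1E^*=XPX^*-P$. As $E$ has full row rank, \eqref{LMI} and \eqref{blocks} give
\begin{equation}\label{identity}
0\succ EME^*=XPX^*-P-\bmat{\bL&\bG-X}(WW^\top-\Theta)\bmat{\bL&\bG-X}^*.
\end{equation}
For $X=\lambda I$ with $|\lambda|\ge1$, this is $R(\lambda)(WW^\top-\Theta)R(\lambda)^*\succ(|\lambda|^2-1)P\succeq0$.\qed

\end{document}
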